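# A short proof that the improved HyperLogLog estimator is almost unbiased

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ertl's improved raw estimator for HyperLogLog sketches is designed to keep the asymptotic relative bias below $9.885\cdot10^{-6}$ for small, intermediate, and large cardinalities alike. Its original justification combines a calculation for idealized registers, a plug-in heuristic, and simulations. This paper gives a short and complete proof. Summation by parts turns the estimator, including both correction terms, into a single series in the empirical distribution function of the registers. Under the Poisson model the claim then follows in a few lines from Chebyshev's inequality. The same series gives, without depoissonization, an error bound for fixed cardinalities that is uniform from one element up to saturation of the sketch. The argument also covers the maximum likelihood estimator.

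## 1 Introduction

An exact count of the distinct elements in a data stream needs memory that grows with the answer. The HyperLogLog algorithm [1] keeps only $m$ small registers and estimates the count with a relative error of order $1/\sqrt m$. Its raw estimator, a harmonic mean, fails when many registers are still empty or already saturated. Implementations have therefore switched to linear counting [2] for small sets and applied empirical corrections [3].

Ertl [4] replaced these devices by two explicit correction terms. His paper has no numbered theorems. Its main result is that the resulting *improved raw estimator* is unbiased over the whole cardinality range as $m\to\infty$, apart from a periodic relative deviation of at most
$$\varepsilon_\xi:=9.885\cdot10^{-6}.$$
The derivation introduces idealized registers with values in $\mathbb Z$ and exchanges an expectation with a reciprocal. It then substitutes estimates for the unobserved register multiplicities and finally passes from a Poisson rate to a fixed cardinality. These last three steps are supported by simulations rather than proved. Later papers [5, 6] use the same approach, and we know of no complete proof.

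Other analyses concern the uncorrected estimator. Flajolet, Fusy, Gandouet, and Meunier [1] find its mean and variance for fixed $m$ and growing cardinality, using Mellin transforms and analytic depoissonization. Pettie and Wang [7] avoid complex analysis by working in a smoothed Poisson model with unbounded registers. Gerin [8] proves elementary exponential tail bounds for fixed cardinalities, but they apply only to deviations above a constant threshold and so do not determine the bias.

Our proof works directly with the fraction of registers that do not exceed a given level. It needs neither idealized registers nor depoissonization. Several ingredients are known. The fraction at one level is the statistic behind linear counting [2] and related methods [9, 10], and its moments are classical. Summing over levels corresponds to the remaining-area view in [7]. Our extension to unobserved levels is the cumulative form of the multiplicity estimates in [4], where the same telescoping is applied to an expectation. The Fourier calculation of $\varepsilon_\xi$ is also taken from [4]. What we add is the observation that in cumulative form the corrected estimator can be compared with its limit term by term.

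### 1.1 Outline

Section 2 describes the sketch. Section 3 rewrites the estimator and proves the main result in the Poisson setting in which it was derived (Theorem 1). Section 4 proves the stronger version for fixed cardinalities, uniformly over the full range (Theorem 2). Section 5 applies the same bounds to the maximum likelihood estimator of [4]. Open questions and a summary follow in Sections 6 and 7. The numerical constant is verified in Appendix A.

## 2 HyperLogLog data structure

A sketch with parameters $p\ge2$ and $q\ge0$ has $m=2^p$ registers with values in $\{0,\dots,q+1\}$, all initially zero. We write $C_k$ for the number of registers equal to $k$.

### 2.1 Data element insertion

As usual, the hash function is assumed to be uniformly random. Each distinct element independently selects a uniform register and an independent rank in $\{1,\dots,q+1\}$. The rank exceeds $k$ with probability $2^{-k}$ for $0\le k\le q$. A register stores the largest rank it has received.

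In the *fixed-size model* there are $n\ge1$ elements and we put $x:=n/m$. In the *Poisson model* their number is Poisson distributed with mean $\lambda>0$ and we put $x:=\lambda/m$. In both cases let
$$t_k:=x2^{-k},\qquad f_k:=e^{-t_k}\qquad(k\in\mathbb Z).$$

### 2.2 Cumulative distribution of register values

For $0\le k\le q$ let
$$F_k:=(C_0+\dots+C_k)/m.$$
Under the Poisson model the registers receive independent Poisson numbers of elements of rank above $k$, each with mean $t_k$. Hence $mF_k$ is binomial with parameters $m$ and $f_k$.

The numbers $f_k$ satisfy $f_k=f_0^{2^{-k}}=f_q^{2^{q-k}}$. We extend $F_k$ to all integers by the same rule:
$$F_k:=F_0^{2^{-k}}\quad(k<0),\qquad F_k:=F_q^{2^{q-k}}\quad(k>q).\tag{1}$$

## 3 Improved raw estimator

The estimator of [4] is
$$\hat n:=\frac{m^2/(2\log2)}{m\,\sigma(C_0/m)+\sum_{k=1}^qC_k2^{-k}+m\,\tau(1-C_{q+1}/m)\,2^{-q}},\tag{2}$$
where
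$$\sigma(z):=z+\sum_{j\ge1}2^{j-1}z^{2^j},\qquad \tau(z):=\frac12\Big(-z+\sum_{j\ge1}2^{-j}z^{2^{-j}}\Big).$$
For the empty sketch $\sigma(1)=\infty$ and $\hat n=0$.

If all registers are saturated, (2) is infinite. This state has positive probability under the Poisson model and whenever $n\ge m$, so any statement about the bias has to exclude it. We write $U:=\{F_q>0\}$ for the event that some register is unsaturated, and we **set the estimate to zero outside $U$**.

### 3.1 The estimator as a single series

After division by $m$, the three parts of the denominator of (2) are
$$
\begin{aligned}
\sigma(F_0)&=\tfrac12\sum_{k\le0}2^{-k}F_k+\tfrac12F_0,\\
\sum_{k=1}^q2^{-k}(F_k-F_{k-1})&=\tfrac12\sum_{k=1}^q2^{-k}F_k-\tfrac12F_0+\tfrac122^{-q}F_q,\\
2^{-q}\tau(F_q)&=\tfrac12\sum_{k>q}2^{-k}F_k-\tfrac122^{-q}F_q.
\end{aligned}
$$
The boundary terms cancel, leaving $\frac12\sum_{k\in\mathbb Z}2^{-k}F_k$. Define
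$$W:=\sum_{k\in\mathbb Z}t_kF_k,\qquad w:=\sum_{k\in\mathbb Z}t_kf_k,\qquad \xi(y):=\log2\sum_{k\in\mathbb Z}2^{k+y}e^{-2^{k+y}}.$$
Since $w\log2=\xi(\log_2x)$, we obtain
$$R:=\xi(\log_2x)\,\frac{\hat n}{mx}=\frac wW\qquad\text{on }U.\tag{3}$$
By Appendix A, both $\xi$ and $1/\xi$ differ from $1$ by less than $\varepsilon_\xi$. In particular $1.44<w<1.45$. It remains to show that $R$ is close to $1$ in the mean.

### 3.2 Bias under the Poisson model

Fix $q$, $x$, and $\eta>0$, and let $m\to\infty$. The series $W$ converges uniformly where $F_0$ stays away from $1$. It is therefore continuous, as a function of $(F_0,\dots,F_q)$, at the point $(f_0,\dots,f_q)$, where it equals $w$. Each of $F_0,\dots,F_q$ has mean $f_k$ and variance at most $1/m$. Chebyshev's inequality thus gives $P(|R-1|>\eta)=\mathcal O(1/m)$.

Next choose $k$ with $p\le2^{k-q}<2p$. On $U$ we have $F_q\ge2^{-p}$, hence $F_k\ge\frac12$ and $W\ge t_k/2\ge t_q/(4p)$. So $R=\mathcal O(p)$ in every state, and
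$$\mathbb E|R-1|\le\eta+\mathcal O(p/m).$$
As $\eta$ was arbitrary, this proves the main result.

**Theorem 1.** *For every $q\ge0$ and every $x>0$, under the Poisson model with $\lambda=xm$,*
$$\lim_{m\to\infty}\frac{\mathbb E\,\hat n}{\lambda}=\frac1{\xi(\log_2x)}.$$
*In particular, the asymptotic relative bias is smaller than $\varepsilon_\xi$ in absolute value.*

No assumption on the proportions of empty or saturated registers was needed.

## 4 Estimation error for fixed cardinalities

We now turn to the fixed-size model and let $n$, $p$, and $q$ vary freely. The proof keeps the two steps of Section 3.2, continuity in typical states and a crude bound in all others, and makes both quantitative. The error is measured by
$$M:=mf_q=m\,e^{-n/2^{p+q}}\le m,$$
which is essentially the expected number of unsaturated registers. From here on all constants in $\mathcal O(\cdot)$ are absolute. We write $\delta_k:=|F_k-f_k|$ and $\|X\|:=(\mathbb EX^2)^{1/2}$.

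### 4.1 Fluctuations at a single level

Let $0\le k\le q$ and $u:=1/(m2^k)$. One given register is at most $k$ with probability $\mu:=(1-u)^n$, and two given registers are with probability $\nu:=(1-2u)^n\le\mu^2$. Hence
$$\mathbb EF_k=\mu,\qquad \operatorname{Var}F_k=\frac{\mu-\nu}m-(\mu^2-\nu)\le\frac{f_k}m.$$
The mean value theorem gives $\mu-\nu\le nu(1-u)^{n-1}$ and $\mu^2-\nu\ge nu^2(1-2u)^{n-1}$. For $k=0$, where $u=1/m\le\frac14$, it follows that
$$\operatorname{Var}F_0\le nu^2\big((1-u)^{n-1}-(1-2u)^{n-1}\big)\le n^2u^3(1-u)^{n-2}\le\frac{2x^2f_0}m.$$
From $1-u^2\le(1-u)e^u\le1$ and Bernoulli's inequality we get $0\le f_k-\mu\le nu^2f_k\le t_kf_k/m$. Adding the square of this difference to the variance, and using $t^2e^{-t}\le1$, yields
$$\|\delta_k\|^2\le\frac{2f_k}m\quad(0\le k\le q),\qquad \|\delta_0\|^2\le\frac{3x^2f_0}m.\tag{4}$$

### 4.2 Typical states

We collect the deviations in the single quantity
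$$\Delta:=\frac{x\,\delta_0}{(1-f_0)^2}+\sum_{k=1}^qt_k\delta_k+\frac{\delta_q}{f_q}.$$
By (4), the triangle inequality, and $t_k\sqrt{f_k}=2t_{k+1}f_{k+1}$,
$$\|\Delta\|\le\frac{x^2e^{-x/2}}{(1-e^{-x})^2}\sqrt{\frac3m}+2w\sqrt{\frac2m}+\sqrt{\frac2M}=\mathcal O(M^{-1/2}),\tag{5}$$
because the first fraction is bounded on $(0,\infty)$.

Suppose that $\Delta\le\frac1{30}$. Then $F_q>0$. Since $x\ge1-f_0$, the number $a:=\max(F_0,f_0)$ satisfies $1-a\ge(1-f_0)/2$. We compare $W$ with $w$ term by term.

For $k\le0$ put $N:=2^{-k}$. The mean value theorem and $\sum_{N/2<i\le N}i\ge N^2/3$ give
$$t_k\delta_k\le x\delta_0N^2a^{N-1}\le3x\delta_0\sum_{N/2<i\le N}i\,a^{i-1}.$$
These blocks partition the positive integers. So the terms with $k\le0$ add up to at most $3x\delta_0/(1-a)^2\le12x\delta_0/(1-f_0)^2$.

For $k>q$ we apply $|r^\theta-1|\le|r-1|$, valid for $0\le\theta\le1$, to $r=F_q/f_q$. This gives $\delta_k\le f_k\delta_q/f_q$, so the terms with $k>q$ add up to at most $w\delta_q/f_q$.

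Altogether $|W-w|\le12\Delta\le0.4$. Hence $W\ge1$, and (3) gives
$$|R-1|\le12\Delta\qquad\text{if }\Delta\le\tfrac1{30}.\tag{6}$$

### 4.3 Atypical states

In the other states we bound the estimate using the median level. On $U$ the sequence $(F_k)_{k\in\mathbb Z}$ is nondecreasing with limits $0$ and $1$. Let $J$ be the largest index with $F_J\le\frac12$, and put $Y:=1/t_J$. Then $W\ge\frac12\sum_{k>J}t_k=t_J/2$, and so
$$R\le4Y\qquad\text{on }U.\tag{7}$$

If $J<0$, then $F_0\ge1-x$ and Bernoulli's inequality give $\frac12\ge F_J\ge1-t_J$. Thus $Y\le2$.

If $J\ge0$, put $I:=\min(J,q)$. Then $F_I\le\frac12$ and $Y\le p/t_I$. The latter is trivial for $J\le q$, and for $J>q$ it follows from $\frac12\ge F_J\ge2^{-p2^{q-J}}$. When $t_I>\frac18$, the inequality
$$p\log2=t_q+\log M\le t_I+\sqrt M$$
gives $Y\le2+12\sqrt M$.

The case $t_I\le\frac18$ is very unlikely. For $0\le k\le q$, the event $F_k\le\frac12$ requires $m/2$ registers each to receive an element of rank above $k$. A union bound over the registers and elements gives
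$$P(F_k\le\tfrac12)\le\binom m{m/2}t_k^{m/2}\le(4t_k)^{m/2}.\tag{8}$$
This case therefore contributes at most $\sum_{k:\,t_k\le1/8}(p/t_k)(4t_k)^{m/2}\le16p\,2^{-m/2}$ to the expectation of $Y$. For every event $\mathcal E$ we conclude that
$$\mathbb E(Y\mathbf 1_{\mathcal E\cap U})\le(2+12\sqrt M)\,P(\mathcal E)+16p\,2^{-m/2}.\tag{9}$$

### 4.4 Results

Take $\mathcal E:=\{\Delta>\frac1{30}\}$. By (5) and Markov's inequality, applied to $\Delta$ and to $\Delta^2$, its probability is both $\mathcal O(M^{-1/2})$ and $\mathcal O(M^{-1})$. Now (5), (6), (7), and (9) give
$$\mathbb E|R-1|\le12\,\mathbb E\Delta+P(\mathcal E)+4\,\mathbb E(Y\mathbf 1_{\mathcal E\cap U})=\mathcal O(M^{-1/2}).\tag{10}$$
Since $\xi$ has period $1$, we have $\xi(\log_2x)=\xi(\log_2n)$, and the following is proved.

**Theorem 2.** *For all $p\ge2$, $q\ge0$, and $n\ge1$, with $M=me^{-n/2^{p+q}}$ and an absolute implied constant,*
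$$\mathbb E\left|\frac{\hat n}n-\frac1{\xi(\log_2n)}\right|=\mathcal O(M^{-1/2}).$$
*In particular, $|\mathbb E\,\hat n/n-1|\le\varepsilon_\xi+\mathcal O(M^{-1/2})$.*

For $1\le n\le2^{p+q}$, the operating range reported in [4], the remainder is $\mathcal O(1/\sqrt m)$. It still tends to zero as long as $\log m-n/2^{p+q}\to\infty$. This range is essentially maximal, because Section 4.1 gives
$$1-2/M\le P(U)\le M.$$
The excluded state is thus negligible when $M\to\infty$, while for $M\to0$ the sketch is fully saturated with probability tending to $1$.

The other two models of [4] need no further ideas. For the Poisson model we average Theorem 2 over $n$. With $h:=2^{-p-q-1}$ we have $\mathbb E(ne^{hn})=\lambda e^{h+\lambda(e^h-1)}\le2\lambda e^{2h\lambda}$, and therefore
$$|\mathbb E\,\hat n/\lambda-1|\le\varepsilon_\xi+\mathcal O\big(e^{\lambda/2^{p+q}}/\sqrt m\big)\qquad\text{for all }\lambda>0.$$

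For independent idealized registers $K_i$ with distribution function $f_k$ on all of $\mathbb Z$, let $F_k$ be their empirical distribution function. Since $2^{-K_i}=\frac12\sum_{k\ge K_i}2^{-k}$, identity (3) holds for the raw estimator $m^2/(2\log2\sum_i2^{-K_i})$. With $\Delta:=|W-w|$ we have $\|\Delta\|\le2w/\sqrt m$, and (6) and (7) remain valid. Moreover (8) holds for every $k$, so $\mathbb E(Y\mathbf 1_{\mathcal E})\le8P(\mathcal E)+16\cdot2^{-m/2}$. Hence (10) holds with $m$ in place of $M$.

## 5 Maximum likelihood estimation

The second estimator of [4] is $\hat n_{\rm ML}:=m\hat x$, where $\hat x$ solves the Poisson likelihood equation $A(\hat x)=\hat xB$ with
$$A(y):=\frac1m\sum_{k=1}^{q+1}C_k\,g\big(y2^{-\min(k,q)}\big),\qquad B:=\frac1m\sum_{k=0}^qC_k2^{-k},\qquad g(s):=\frac s{e^s-1}.$$
The function $g$ is decreasing on $\mathbb R$ with $g(0)=1$. It is $1$-Lipschitz, because $g(s)+s=g(-s)$ is increasing. On $U$ there is thus a unique positive root. Outside $U$ we again set the estimate to zero.

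We show that (5), (6), and (7) hold for $R:=\hat x/x$ and a suitable $\Delta$.

### 5.1 Inequalities for the estimate

Since $A$ is decreasing, $\hat x$ lies between $x$ and $A(x)/B$. Put $\gamma_0:=0$ and $\gamma_k:=g(t_{\min(k,q)})$ for $k\ge1$. Summation by parts gives
$$A(x)=\sum_{k=0}^q(\gamma_{k+1}-\gamma_k)(1-F_k),\qquad xB=\frac12\sum_{k=0}^{q-1}t_kF_k+t_qF_q.$$
If every $F_k$ is replaced by $f_k$, both expressions take the same value. Indeed, $f_{k-1}=f_k^2$ and $g(t_k)(1-f_k)=t_kf_k$ turn the definition of $A(x)$ into
$$\sum_{k=1}^qt_kf_k^2+t_qf_q=\frac12\sum_{k=0}^{q-1}t_kf_k+t_qf_q=:b.$$
We have $\gamma_1\le1$ and $|\gamma_{k+1}-\gamma_k|\le t_k$ for $k\ge1$. So both $A(x)/b$ and $xB/b$ differ from $1$ by at most
$$\Delta:=\frac1b\Big(\delta_0+\sum_{k=0}^qt_k\delta_k\Big).$$
If $\Delta\le\frac1{30}$, then $B>0$ and $|R-1|\le2\Delta/(1-\Delta)$, which implies (6).

For (7) put $s_l:=\hat x2^{-l}$. The likelihood equation gives
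$$s_lF_l\le\hat xB=A(\hat x)\le(1-F_0)\,g(s_q)\qquad(0\le l\le q).$$
Consequently $s_k\ge2$ implies $F_k\le\frac12$ for every integer $k$:

- If $0\le k\le q$, then $F_k\le1/s_k$.
- If $k<0$, then $F_0\le1/(1+s_0)$, and so $F_k\le1/(1+s_k)$ by Bernoulli's inequality.
- If $k>q$, then $s_q\ge4$ and $F_q\le1/(e^{s_q}-1)\le2^{-s_q}$, and so $F_k\le2^{-s_k}$.

Since $F_{J+1}>\frac12$, we get $s_{J+1}<2$, which is (7).

### 5.2 Estimation error

By (4),
$$\|\Delta\|\le\frac4{b\sqrt m}\sum_{k=0}^qt_k\sqrt{f_k}.$$
Let $j$ be the least index in $\{0,\dots,q\}$ with $t_j\le1$, or $j:=q$ if there is none. Terms with $k>j$ occur only if $t_j\le1$, and they add up to at most $t_j\le2t_j\sqrt{f_j}$. Terms with $k=j-i<j$ occur only if $t_j>\frac12$, and each is at most $2^ie^{-(2^i-1)/4}\,t_j\sqrt{f_j}$. The whole sum is therefore $\mathcal O(t_j\sqrt{f_j})$.

As $b\ge t_jf_j/2$ and $f_j\ge f_q/e$, we obtain $\|\Delta\|=\mathcal O(M^{-1/2})$, which is (5). Hence (10) applies unchanged.

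**Theorem 3.** *For all $p\ge2$, $q\ge0$, and $n\ge1$,*
$$\mathbb E\,|\hat n_{\rm ML}/n-1|=\mathcal O(M^{-1/2}).$$

No periodic factor appears here, in agreement with the simulations in [4].

## 6 Future work

The constants have not been optimized, and the method does not recover the factor $1.04$ in the standard error [1]. Our bound on the bias for finite $m$ is inherited from the mean absolute error, and a second-order expansion should improve it. We have also not treated the joint estimation of intersections and complements, whose advantage over the inclusion-exclusion principle is an experimental finding in [4].

## 7 Conclusion

The two correction terms of the improved raw estimator are the two tails of one series in the cumulative register frequencies. Once this is seen, asymptotic unbiasedness up to $\varepsilon_\xi$ follows from continuity and Chebyshev's inequality. Elementary occupancy moments extend the result to every fixed cardinality below saturation, and the same bounds show that the maximum likelihood estimator is asymptotically unbiased.

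## Appendix A: Analysis of $\xi$

This is a condensed form of the calculation in [4, Appendix A]. The function $\xi$ is continuous and has period $1$. Unfolding the sum and substituting $s=2^y$ gives its Fourier coefficients
$$c_l=\int_0^\infty e^{-s}s^{-2\pi\mathrm il/\log2}\,ds=\Gamma\Big(1-\frac{2\pi\mathrm il}{\log2}\Big).$$
Thus $c_0=1$. Put $\beta:=2\pi^2/\log2=28.477658\ldots$. The classical identity $|\Gamma(1+\mathrm iv)|^2=\pi v/\sinh(\pi v)$ gives $|c_{\pm l}|^2=\beta l/\sinh(\beta l)$ for $l\ge1$. Therefore
$$9.8844\cdot10^{-6}<2|c_1|<9.8845\cdot10^{-6},\qquad \frac{|c_{l+1}|}{|c_l|}\le\sqrt{2e^{-\beta}}<10^{-6}\quad(l\ge1).$$
The Fourier series converges absolutely, and the terms with $|l|\ge2$ contribute less than $10^{-11}$ in total. It follows that
$$9.884\cdot10^{-6}<\max_y|\xi(y)-1|<9.8846\cdot10^{-6},$$
and hence also $|1/\xi(y)-1|<\varepsilon_\xi$ for all $y$.
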